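# Towards a Simpler Understanding of Shortcut Connections in Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortcut connections make neural networks easier to train. Liu, Chen, Zhou, Du, Zhou and Zhao (2019) proved an instance of this for a two-layer non-overlapping convolutional network: although the loss has a spurious local optimum, normalized gradient descent with a step size warmup converges to the global one. We give a short proof of their theorem. It uses two scalar inequalities, one for the error of each layer, and the same pair covers both stages of training. The argument also admits larger step sizes, which lowers the iteration bound from quadratic to linear in the number of patches.

## 1 Introduction

Residual Networks (ResNets; He et al., 2016) can be trained by first order methods at depths where plain convolutional networks struggle. Explaining this is hard in general, so much of the theory concerns small models with Gaussian input.

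One line of work trains a single layer. Brutzkus and Globerson (2017) analyze gradient descent (GD) for a non-overlapping convolutional filter, and Li and Yuan (2017) treat a two-layer ResNet whose output weight is known.

A second line trains both layers of
$$
F(v,a,Z)=a^\top\sigma(Z^\top v), \tag{1}
$$
where $Z\in\mathbb R^{p\times k}$ holds $k$ input patches, $v\in\mathbb R^p$ is a filter, $a\in\mathbb R^k$ is the output weight, and $\sigma$ is the ReLU. Du et al. (2018) show that the squared loss against a teacher $(v^*,a^*)$ has a spurious local optimum, which can attract randomly initialized GD. Liu et al. (2019) write the filter as a shortcut plus a residual $w$. They prove that if $v^*$ is near the shortcut, GD started at $w=0$ recovers the teacher from every initial $a$ in a ball.

Their proof has nine lemmas. It establishes a partial dissipativity condition on three regions, and it follows $\mathbf 1^\top a$, $a^\top a^*$, $\|a-a^*\|_2^2$ and the filter error through separate recursions. This leads us to ask:

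<p align="center"><i>Are the errors of the two layers enough to control the whole trajectory?</i></p>

We show that they are. For a fixed filter, the update of $a$ is an affine contraction. By the triangle inequality, it drives the relative error $\|a-a^*\|_2/\|a^*\|_2$ towards a level of at most $\frac34\|w-w^*\|_2^2$. The shortcut makes this level smaller than $1$ from the start. A relative error below $1$ forces $a^\top a^*>0$, which is the condition for the filter to improve. So the first stage only has to wait for $a$ to contract, and in the second stage one induction shrinks both errors. The only outside fact we use is the classical formula for the Gaussian correlation of two ReLUs.

**Notations:** We write $\|\cdot\|_2$ for the Euclidean norm and the spectral norm, $\angle(u,v)\in[0,\pi]$ for the angle between two vectors, and $\mathbf 1$ for an all-ones vector. The closed ball of radius $r$ about the origin is $\mathbb B_0(r)$.

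## 2 Model and Algorithm

**Model.** The setting is that of Liu et al. (2019). The entries of $Z$ are independent standard Gaussians, and the teacher has $\|v^*\|_2=1$ and $a^*\ne0$. The student has filter $v=\mathbf 1/\sqrt p+w$ and minimizes
$$
\mathcal L(w,a)=\frac12\,\mathbb E_Z\Big[F\big(v/\|v\|_2,a,Z\big)-F(v^*,a^*,Z)\Big]^2 .
$$
Appendix A derives the gradients of $\mathcal L$.

**Assumption 1 (Shortcut Prior).** *The residual $w^*=v^*-\mathbf 1/\sqrt p$ satisfies $\|w^*\|_2\le1$.*

**GD with Normalization.** With $v_t=\mathbf 1/\sqrt p+w_t$ and step sizes $\eta_w,\eta_a>0$, one iteration is
$$
\tilde v_{t+1}=v_t-\eta_w\nabla_w\mathcal L(w_t,a_t),\qquad
v_{t+1}=\frac{\tilde v_{t+1}}{\|\tilde v_{t+1}\|_2},\qquad
a_{t+1}=a_t-\eta_a\nabla_a\mathcal L(w_t,a_t).
$$
The algorithm starts from $w_0=0$ and any $a_0\in\mathbb B_0(|\mathbf 1^\top a^*|/\sqrt k)$. By Cauchy–Schwarz, $\|a_0\|_2\le\|a^*\|_2$.

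## 3 Convergence Analysis

Let $\phi_t=\angle(v_t,v^*)$ and
$$
\bar\eta=\frac{2\pi}{k+\pi-1}\le2 .
$$
We prove the main theorem of Liu et al. (2019) in the following explicit and somewhat stronger form.

**Theorem 2 (Main Results).** *Under Assumption 1, the algorithm of Section 2 behaves as follows.*

**Stage I: Avoid the spurious local optimum.** *Let $\eta_a\le\bar\eta$ and $\eta_w\le\eta_a/(1200\|a^*\|_2^2)$. Set*
$$
T_1=\Big\lceil\frac{14}{\eta_a}\Big\rceil,\qquad T=\frac1{75\,\eta_w\|a^*\|_2^2}.
$$
*Then $T_1\le T$, and every iteration $t\in[T_1,T]$ satisfies*
$$
\tfrac15\|a^*\|_2^2\le a_t^\top a^*\le\tfrac95\|a^*\|_2^2
\qquad\text{and}\qquad \phi_t\le\tfrac{5\pi}{12}.
$$

**Stage II: Converge to the global optimum.** *At any such iteration, reset $t$ to $0$ and switch to $\eta_a=\eta_w=\eta\le\min\{\bar\eta,\|a^*\|_2^{-2}\}$. Then for every $\delta>0$,*
$$
\|w_t-w^*\|_2^2\le\delta\qquad\text{and}\qquad\|a_t-a^*\|_2^2\le\delta
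$$
*whenever*
$$
t\ge T_2=\frac{120}{\eta\min\{1,\|a^*\|_2^2\}}\log\frac{2+\|a^*\|_2^2}{\delta}.
$$

The original statement treats $\|a^*\|_2$ as a constant, and its $\tilde O$ hides polynomial factors in $\|a^*\|_2^{\pm1}$. Its step sizes lie in our ranges, as one sees from $k+\pi-1\ge\pi$.

- In Stage I it takes $\eta_a=\frac{\pi}{20(k+\pi-1)^2}$, which is below both $\bar\eta$ and $1/60$, and $\eta_w=C\|a^*\|_2^2\eta_a^2=\tilde O(k^{-4})$ for a suitable constant $C$. Any $C\le1/(20\|a^*\|_2^4)$ is admissible, and gives $T_1=O(1/\eta_a)$ and $T=\Theta(1/\eta_a^2)$. Our interval for $a_t^\top a^*$ lies inside the original $[m,M]$, where $m=\frac15\|a^*\|_2^2$ and $M=3\|a^*\|_2^2+2(\mathbf 1^\top a^*)^2$.
- In Stage II it takes $\eta=\min\big\{\frac m{2M^2},\frac{5\pi^2}{4(k+\pi-1)^2}\big\}=\tilde O(k^{-2})$. The first entry is below $\|a^*\|_2^{-2}$ and the second is below $\bar\eta$. We obtain $T_2=\tilde O(\frac1\eta\log\frac1\delta)$, with $\delta$ in place of the original $5\delta$ for the output weight.

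The proof follows the two errors
$$
x_t=\|w_t-w^*\|_2^2=2-2\cos\phi_t,\qquad y_t=\frac{\|a_t-a^*\|_2}{\|a^*\|_2}.
$$
Note that $y_t$ is not squared. We also abbreviate
$$
\beta=\eta_w\|a^*\|_2^2,\qquad s_t=\frac{a_t^\top a^*}{\|a^*\|_2^2},\qquad \gamma_t=\beta s_t\,\frac{\pi-\phi_t}{2\pi}.
$$
Cauchy–Schwarz gives $|s_t-1|\le y_t$. Since $\cos\frac{5\pi}{12}<0.48$, it follows that
$$
x_t\le1.04\ \text{ and }\ y_t\le0.8
\quad\Longrightarrow\quad
\phi_t\le\tfrac{5\pi}{12}\ \text{ and }\ \tfrac15\le s_t\le\tfrac95. \tag{2}
$$
Everything we need about the algorithm is contained in one lemma.

**Lemma 3 (One Step).** *If $\eta_a\le\bar\eta$, then*
$$
x_{t+1}\le x_t-\gamma_t(2-\gamma_t)\sin^2\phi_t, \tag{3}
$$
$$
y_{t+1}\le\Big(1-\frac{\eta_a}3\Big)y_t+\frac{\eta_a}4\,x_t. \tag{4}
$$

Inequality (3) comes from expanding a square, and (4) from the triangle inequality; see Appendix B.1. Neither requires the iterate to lie in a particular region.

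### 3.1 Stage I: Avoid the Spurious Local Optimum

With a small $\eta_w$, the output weight contracts before the filter can drift far.

**Theorem 4.** *With the Stage I step sizes, $T_1\le T$, and $x_t\le1.04$ and $y_t\le0.8$ for all $t\in[T_1,T]$.*

*Proof.* Since $\eta_a\le2$ and $\beta\le\eta_a/1200$, we have $\beta\le1$ and $T_1\le16/\eta_a\le1/(75\beta)=T$. Initially $x_0\le1$ and $y_0\le2$.

Because $x_t\le4$ always holds, (4) gives $y_t\le3$ by induction. Hence $s_t\in[-2,4]$ and $\gamma_t\in[-\beta,2\beta]$, so $\gamma_t(2-\gamma_t)\ge-3\beta$. By (3),
$$
x_t\le x_0+3\beta t, \tag{5}
$$
which is at most $1.04$ for $t\le T$.

For these $t$, inequality (4) gives $y_{t+1}-0.78\le(1-\eta_a/3)(y_t-0.78)$. Therefore, for $t\in[T_1,T]$,
$$
y_t\le0.78+2e^{-\eta_at/3}\le0.78+2e^{-14/3}<0.8. \qquad\blacksquare
$$

Together with (2), this proves Stage I of Theorem 2.

### 3.2 Stage II: Converge to the Global Optimum

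After the switch, the two bounds of Theorem 4 shrink at a common geometric rate.

**Theorem 5 (Convergence).** *Suppose $x_0\le1.04$ and $y_0\le0.8$. With the Stage II step sizes and $q=1-\min\{\eta,\beta\}/120$, every $t\ge0$ satisfies*
$$
x_t\le1.04\,q^t\qquad\text{and}\qquad y_t\le0.8\,q^t .
$$

*Proof.* Assume both bounds at time $t$. By (2), the angle $\phi_t$ is acute and $s_t\in[\frac15,\frac95]$. Since $\beta\le1$, we get $\beta/20\le\gamma_t\le1$. Acuteness also gives $\sin^2\phi_t\ge1-\cos\phi_t=x_t/2$. Now (3) and (4) yield
$$
x_{t+1}\le\Big(1-\frac\beta{40}\Big)x_t\le1.04\,q^{t+1},
$$
$$
y_{t+1}\le\Big[0.8\Big(1-\frac\eta3\Big)+0.26\,\eta\Big]q^t=0.8\Big(1-\frac\eta{120}\Big)q^t\le0.8\,q^{t+1}. \qquad\blacksquare
$$

For $t\ge T_2$ we have $q^t\le e^{-(1-q)t}\le\delta/(2+\|a^*\|_2^2)$. Thus $\|w_t-w^*\|_2^2\le2q^t\le\delta$ and $\|a_t-a^*\|_2^2\le\|a^*\|_2^2\,q^t\le\delta$. This finishes the proof of Theorem 2.

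## 4 Discussions

**Related Work.** The theorem, the two-stage schedule, and the idea of keeping $w$ nearly still while $a$ improves are due to Liu et al. (2019). Their dissipativity framework comes from Zhou et al. (2019). The gradient formulas and the role of the sign of $a^\top a^*$ go back to Du et al. (2018).

The ingredients of Lemma 3 also have precedents. Inequality (3) is the standard estimate for a projected gradient step. Liu et al. use this estimate in their second stage, and we apply it to negative $\gamma_t$ as well. They also center $\nabla_a\mathcal L$ at $a^*$, in order to bound its norm. Treating the output error as a contraction with a forcing term is familiar too. As we recall it, Du et al. argue this way in their last phase, once the filter is accurate. Cao and Gu (2019) use a squared version for a modified algorithm.

Those analyses keep $a^\top a^*$ positive through additional invariants, including one on $\mathbf 1^\top a$. Our contribution is the observation that, under the shortcut prior, the unsquared bound (4) is sharp enough to make $a^\top a^*$ positive and keep it so. This removes the additional invariants, the dissipative regions and the escape argument of Liu et al.

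**Step Size Warmup.** Theorem 2 needs only the ratio $\eta_w\|a^*\|_2^2/\eta_a$ to be a small constant during warmup. For fixed $\|a^*\|_2$, all step sizes can therefore be of order $1/k$. The total number of iterations is then $O(k\log\frac1\delta)$ as $\delta\to0$, compared with $O(k^2\log\frac1\delta)$ for the original schedule.

**Initialization.** The initial output weight enters the proof only through $y_0\le2$. In particular, any $a_0\in\mathbb B_0(\|a^*\|_2)$ works. This ball remains nontrivial when $\mathbf 1^\top a^*=0$.

**Weaker Shortcut Prior.** Liu et al. remark that the radius $1$ in Assumption 1 can be raised to any constant below $\sqrt2$. Our argument covers this case as well, as shown in Appendix B.2.

**Proposition 6.** *Suppose only that $\|w^*\|_2\le c<\sqrt2$. Then Theorem 2 holds with its numerical constants replaced by positive constants depending only on $c$, the bound on $\phi_t$ still being an acute angle.*

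## References

- A. Brutzkus and A. Globerson (2017). Globally optimal gradient descent for a ConvNet with Gaussian inputs. *ICML*. arXiv:1702.07966.
- Y. Cao and Q. Gu (2019). Tight sample complexity of learning one-hidden-layer convolutional neural networks. *NeurIPS*. arXiv:1911.05059.
- Y. Cho and L. K. Saul (2009). Kernel methods for deep learning. *NIPS*.
- S. S. Du, J. D. Lee, Y. Tian, B. Póczos and A. Singh (2018). Gradient descent learns one-hidden-layer CNN: Don't be afraid of spurious local minima. *ICML*. arXiv:1712.00779.
- K. He, X. Zhang, S. Ren and J. Sun (2016). Deep residual learning for image recognition. *CVPR*.
- Y. Li and Y. Yuan (2017). Convergence analysis of two-layer neural networks with ReLU activation. *NIPS*. arXiv:1705.09886.
- T. Liu, M. Chen, M. Zhou, S. S. Du, E. Zhou and T. Zhao (2019). Towards understanding the importance of shortcut connections in residual networks. *NeurIPS*. arXiv:1909.04653.
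- M. Zhou, T. Liu, Y. Li, D. Lin, E. Zhou and T. Zhao (2019). Towards understanding the importance of noise in training neural networks. arXiv:1909.03172.

## Appendix A: Preliminaries

Let $v,v^*$ be unit vectors at angle $\phi$, and let $z\sim N(0,I)$. The arc-cosine kernel formula (Cho and Saul, 2009) states that
$$
\mathbb E\big[\sigma(z^\top v)\,\sigma(z^\top v^*)\big]=\frac{(\pi-\phi)\cos\phi+\sin\phi}{2\pi}.
$$
Write the right side as $\frac12-\psi(x)$, where $x=2-2\cos\phi\in[0,4]$. Then $\psi(0)=0$. Since $d\psi/d\phi=(\pi-\phi)\sin\phi/(2\pi)$ and $dx/d\phi=2\sin\phi$, we have
$$
\psi'(x)=\frac{\pi-\phi}{4\pi},\qquad\text{and hence}\qquad 0\le\psi(x)\le\frac x4. \tag{6}
$$
The following formulas are those of Du et al. (2018, Theorem 3.2). We include the short derivation.

**Proposition 7.** *Let $H=\frac1{2\pi}\big(\mathbf 1\mathbf 1^\top+(\pi-1)I\big)$. If $v=\mathbf 1/\sqrt p+w$ is a unit vector, then*
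$$
\nabla_a\mathcal L=H(a-a^*)+\psi(x)\,a^*,\qquad
\nabla_w\mathcal L=-\frac{\pi-\phi}{2\pi}\,(a^\top a^*)\,(I-vv^\top)v^* .
$$

*Proof.* Distinct patches are independent, and the ReLU of a standard Gaussian has mean $1/\sqrt{2\pi}$ and second moment $1/2$. So the hidden layers of the student and the teacher each have second moment matrix $H$, and their cross moment matrix is $H-\psi(x)I$. For any $v\neq0$, this gives
$$
\mathcal L=\tfrac12(a-a^*)^\top H(a-a^*)+\psi(x)\,a^\top a^*,\qquad x=2-\frac{2v^\top v^*}{\|v\|_2}.
$$
Differentiate, using (6) and $\nabla_wx=-2(I-vv^\top)v^*$ at $\|v\|_2=1$. $\blacksquare$

## Appendix B: Proof of Theoretical Results

### B.1 Proof of Lemma 3

Let $u=(I-v_tv_t^\top)v^*$, so that $u\perp v_t$ and $\|u\|_2^2=u^\top v^*=\sin^2\phi_t$. By Proposition 7, $\tilde v_{t+1}=v_t+\gamma_tu$, which has norm at least $1$. Normalizing it is therefore the projection onto the unit ball, and cannot increase the distance to $v^*$. Hence
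$$
x_{t+1}\le\|v_t-v^*+\gamma_tu\|_2^2=x_t-2\gamma_t\sin^2\phi_t+\gamma_t^2\sin^2\phi_t,
$$
which is (3).

Proposition 7 also gives
$$
a_{t+1}-a^*=(I-\eta_aH)(a_t-a^*)-\eta_a\psi(x_t)\,a^* .
$$
The eigenvalues of $H$ lie in $[\mu,1/\bar\eta]$, where $\mu=\frac{\pi-1}{2\pi}>\frac13$. Thus $\|I-\eta_aH\|_2\le1-\mu\eta_a$, and the triangle inequality yields
$$
y_{t+1}\le(1-\mu\eta_a)\,y_t+\eta_a\psi(x_t). \tag{7}
$$
Combining this with (6) proves (4). $\blacksquare$

### B.2 Proof of Proposition 6

We repeat Section 3, using the sharper bound (7). Put $X=1+c^2/2\in(c^2,2)$. Since $\psi$ is strictly increasing and $\psi(2)=\mu$, we can write $\psi(X)=(1-2\epsilon)\mu$, where $\epsilon\in(0,\frac12)$ depends only on $c$.

*Stage I.* Let $T_1=\lceil3\eta_a^{-1}\log(2/\epsilon)\rceil$ and $T=(X-c^2)/(3\beta)$. If $\beta/\eta_a$ is below a constant depending only on $c$, then $\beta\le1$ and $T_1\le T$. The derivation of (5) did not use Assumption 1, so $x_t\le X$ for $t\le T$. For $t\in[T_1,T]$, inequality (7) then gives
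$$
y_t\le1-2\epsilon+2e^{-\eta_at/3}\le1-\epsilon .
$$
The bounds $x_t\le X$ and $y_t\le1-\epsilon$ imply $\phi_t\le\arccos(1-X/2)<\pi/2$ and $\epsilon\le s_t\le2$.

*Stage II.* While these two bounds hold, $\epsilon\beta/4\le\gamma_t\le1$. So (3) gives $x_{t+1}\le(1-\epsilon\beta/8)x_t$, and (7) gives $y_{t+1}\le1-\epsilon$. Both bounds therefore persist. With $q=1-\min\{\epsilon\beta/8,\eta/12\}$ we get $x_t\le2q^t$, and then $y_t\le2q^t$ by induction from (4). The bound on $T_2$ follows as in Section 3.2. $\blacksquare$
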